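\documentclass[runningheads,envcountsame]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\STAR}{\textnormal{STAR}}
\newcommand{\opt}{\textnormal{OPT}}

\begin{document}

\title{Space-Filling Cycles for Star Routing:\\ Two Thirds in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Space-Filling Cycles for Star Routing}
\institute{}
\maketitle

\begin{abstract}
A closed walk in a graph is \emph{space-filling} if it contains an endpoint of every edge. Delle Donne and Tagliavini used such a walk, of length about $3N/4$ on a planar grid with $N$ vertices, to approximate dense instances of their star routing problem. We ask how short a space-filling walk can be, and how the answer depends on the dimension of the grid.

To first order it does not depend on the dimension. For a grid with $d\ge2$ sides $n_1\ge\dots\ge n_d\ge 2$, the minimum length is always at least $2N/3$. As $N\to\infty$, it is $(2/3+o(1))N$ if and only if $N/n_1\to\infty$. The dimension may grow, so this includes hypercubes. For every fixed $d$ we also find the order of the second term: the minimum is $2N/3+\Theta(N/n_2)$. In particular, on grids of fixed dimension with two long sides and customers on almost every edge, one fixed route is within a factor $1+\varepsilon$ of optimal. The earlier guarantee for a fixed route was $3/2+\varepsilon$, in the plane.
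\end{abstract}

\section{Introduction}

A truck delivers newspapers in a city. Whenever it reaches a corner, the driver can serve on foot all the blocks that meet there. Suppose that subscribers come and go, and that the company wants a single route that works no matter where they live. The truck must then reach one end of every block. Half of the corners are enough to serve as stops, but the truck also has to drive from each stop to the next. How long is the best route?

This delivery model is due to Delle Donne and Tagliavini \cite{DT}. As in their paper, a \emph{cycle} may repeat vertices and edges, and it \emph{covers} an edge if it visits at least one of its endpoints.

\begin{quote}
STAR ROUTING (\STAR)\\
INSTANCE: A graph $G=(V,E)$, a non-empty set $X\subseteq E$, and an integer $K$.\\
QUESTION: Can $X$ be covered by a cycle of $G$ that takes at most $K$ steps?
\end{quote}

\noindent
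We write $\STAR^*(G,X)$ for the minimum length. A cycle that covers all of $E$ is \emph{space-filling}. On the $n\times m$ grid, the space-filling cycle of \cite{DT} follows square waves and has length at most $3nm/4+2n+2m$. It is compared there with the size $\lfloor nm/2\rfloor$ of a minimum vertex cover.

In the plane, the leading constant is easy to find. Each step covers at most three new edges, so about $2nm/3$ steps are needed. About as many suffice, if we skip every third diagonal and follow the staircases in between (Figure~\ref{fig:stairs}).

\begin{figure}
\[
\begin{array}{ccccccccc}
\circ&\bullet&\bullet&\circ&\bullet&\bullet&\circ&\bullet&\bullet\\
\bullet&\circ&\bullet&\bullet&\circ&\bullet&\bullet&\circ&\bullet\\
\bullet&\bullet&\circ&\bullet&\bullet&\circ&\bullet&\bullet&\circ\\
\circ&\bullet&\bullet&\circ&\bullet&\bullet&\circ&\bullet&\bullet
\end{array}
\]
\caption{The black vertices cover every edge and induce disjoint staircases.}
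\label{fig:stairs}
\end{figure}

In dimension $d$, a step can cover $2d-1$ new edges. For a large cube with $N$ vertices, this count only gives a lower bound of about $dN/(2d-1)$. That is $3N/5$ for $d=3$, and it tends to the vertex cover bound $N/2$ as $d$ grows. One might therefore expect that routing becomes free in high dimension. We show that it doesn't. For a grid with $d\ge 2$ sides $n_1\ge\dots\ge n_d\ge2$ and $N$ vertices, we prove that $\STAR^*(G,E)\ge 2N/3$ and that
\begin{equation}\label{eq:main}
\frac{N}{50\,d\,(n_2+\dots+n_d)}-1\;\le\;\STAR^*(G,E)-\frac{2N}{3}\;\le\;\frac{23\,N}{\sqrt{n_2^2+\dots+n_d^2}}.
\end{equation}
For fixed $d$ and large $N$, the two sides agree up to a constant factor. We do not determine the exact coefficient of this second term.

\paragraph*{\textbf{Related work.}}
The case $X=E$ of \STAR{} is the unweighted \emph{tour cover} problem of Arkin, Halld\'orsson and Hassin \cite{AHH}. Tour cover has a $3$-approximation algorithm \cite{KKPS}, and a PTAS on graphs of bounded genus \cite{CCKMM}. Frei et al.\ \cite{FGHHM} study a continuous version. These algorithms do not tell us the value of the optimum. Zeng, Smilowitz and Chopra \cite{ZSC} estimate the cost of covering paths in planar grid regions, under a rule based on a coverage radius. We know of no earlier determination of the asymptotic value of $\STAR^*(G,E)$ for grids or hypercubes.

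Some of our ingredients are classical. Patterns of density $1/3$ appear in feedback vertex sets of planar grids \cite{Lu}. Taking every third level is the cheapest way to meet all $4$-cycles of a hypercube \cite{Ko,JE}. That theorem does not give our lower bound, since a route may visit all four vertices of a $4$-cycle. For hypercubes, an upper bound could also be derived from the long cycles in two consecutive levels found by M\"utze and Su \cite{MS}. We use a more elementary device, the product of two symmetric chain decompositions \cite{BTK}, which is familiar from the two-part Sperner theorem \cite{Ka,Kl}. Our lower bound starts by shifting an independent set one unit, as is common in the study of the hard-core model (see \cite{GK}). The main work is to make this shift respect the boundary of the grid, and to extract from it a quantity that is almost conserved from one slice of the grid to the next.

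\paragraph*{\textbf{Organization.}}
Section~\ref{sec:lower} proves the bound $2N/3$, and Section~\ref{sec:second} strengthens it to the left inequality of \eqref{eq:main}. Section~\ref{sec:upper} constructs a cycle that satisfies the right inequality, and applies it to dense instances. Section~\ref{sec:oneway} shows that the saving depends on two-way traffic: on a planar grid with even sides and alternating one-way streets, the optimum is exactly $N$. Section~\ref{sec:open} lists open questions.

\paragraph*{\textbf{Notation.}}
Throughout, $G=(V,E)$ is the grid $P_{n_1}\square\cdots\square P_{n_d}$, with $d\ge2$ and $n_1\ge\dots\ge n_d\ge2$. Its vertices are the integer vectors $x$ with $1\le x_j\le n_j$. We put
\[
N=n_1\cdots n_d,\qquad s=n_2+\dots+n_d,\qquad \sigma=\sqrt{n_2^2+\dots+n_d^2}.
\]
A coordinate $x_j$ is \emph{extreme} if it equals $1$ or $n_j$. A \emph{corner} is a vertex whose coordinates are all extreme. The \emph{level} of $x$ is $x_1+\dots+x_d$.

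A cycle of length $L>0$ consists of $L$ \emph{steps} and $L$ \emph{visits}, counted with repetitions. Each visit lies between two consecutive steps. A step has \emph{direction} $j$ if it changes coordinate $j$. A visit is a \emph{U-turn} if its two steps use the same edge.

\section{Two thirds are necessary, in every dimension}
\label{sec:lower}

In this section and the next, we fix a space-filling cycle of $G$, of length $L$. Let $I$ be the set of vertices that it doesn't visit. This set is independent. Let $r=L-(N-|I|)$ be the number of repeated visits, and define
\begin{equation}\label{eq:delta}
\Delta:=3L-2N+2=L-2|I|+2r+2 .
\end{equation}
We want to bound $\Delta$ from below.

The cycle visits two opposite vertices of each $4$-cycle of $G$, so $L\ge4$. Hence the visit after a U-turn is a visit to a vertex that is visited at least twice. There are at most $2r$ such visits, so
\begin{equation}\label{eq:uturn}
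\text{the cycle has at most $2r$ U-turns.}
\end{equation}

The idea is easiest to see on a torus. There, the translate of $I$ by a unit vector is disjoint from $I$, so all of it is visited. It is also independent, so it receives at most half of the visits. Thus $|I|\le L/2$ and $N\le 3L/2$. On a grid, a translation loses a whole face, which may be a constant fraction of the vertices. We shift along a spanning tree instead.

A \emph{comb} is a pair $(\pi,z)$, where $\pi$ is an ordering of the coordinates and $z$ is a corner. The \emph{parent} of a vertex $x\ne z$ is obtained by taking the first coordinate, in the order $\pi$, where $x$ differs from $z$, and moving it one unit towards $z$. Let $T(\pi,z)$ be the set of vertices whose parent is in $I$.

\begin{lemma}\label{lem:count}
For fixed $\pi$, the average of $|T(\pi,z)|$ over the corners $z$ lies between $|I|-1$ and $|I|$. This holds for any vertex set $I$, and also in dimension one.
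\end{lemma}
\begin{proof}
Number the coordinates according to $\pi$, and choose $z$ uniformly at random. A vertex $v$ has a child in direction $k$ exactly when it agrees with $z$ in coordinates $1,\dots,k-1$ and $v_k$ is not the extreme value opposite to $z_k$. This child is unique. If the first non-extreme coordinate of $v$ is the $h$-th, then its expected number of children is
\[
\sum_{k<h}2^{-k}+2^{-(h-1)}=1 .
\]
If $v$ is one of the $2^d$ corners, the expected number is $1-2^{-d}$. Now sum over $v\in I$.
\qed
\end{proof}

A step is \emph{idle} for the comb $(\pi,z)$ if neither of its ends is in $T(\pi,z)$.

\begin{lemma}\label{lem:idle}
Every vertex of $T(\pi,z)$ is visited, and no step has both ends in $T(\pi,z)$. For fixed $\pi$, the number of idle steps, averaged over $z$, is at most $\Delta-2r$.
\end{lemma}
\begin{proof}
Write $T=T(\pi,z)$. A vertex of $T$ has a neighbor in $I$, so it is visited. Consider a step in direction $k$ with ends $x$ and $y$, where $y$ is the end farther from $z$. If $x$ and $y$ agree with $z$ in all coordinates that precede $k$, then the parent of $y$ is the visited vertex $x$, and $y\notin T$. Otherwise, both parents are obtained by the same move in an earlier coordinate. They are then adjacent, so at most one of them is in $I$.

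It follows that each visit to $T$ accounts for two non-idle steps, and that no step is counted twice. Hence at most $L-2|T|$ steps are idle. By Lemma~\ref{lem:count} and \eqref{eq:delta}, the average of this number is at most $L-2|I|+2=\Delta-2r$.
\qed
\end{proof}

In particular $\Delta\ge0$. Next we show that a cycle with small $\Delta$ can seldom leave a face. Fix a direction $j$. For $1\le t\le n_j$, let $F_t$ be the \emph{slice} $\{x\in V: x_j=t\}$. Let $J_t$ be the number of steps between $F_t$ and $F_{t+1}$, with $J_0=J_{n_j}=0$.

\begin{lemma}\label{lem:face}
For every direction $j$, we have $J_1\le4(d-1)\Delta$.
\end{lemma}
\begin{proof}
Take a step between $u\in F_1$ and $v\in F_2$, and look at the other step of the same visit to $u$. If it also has direction $j$, the visit is a U-turn. By \eqref{eq:uturn}, this accounts for at most $4r$ of the $J_1$ steps.

Otherwise, the other step has some direction $k\neq j$ and joins $u$ to a vertex $u'\in F_1$. We then say that $uv$ has \emph{type} $k$. Fix an ordering $\pi$ that begins with $j,k$. For one quarter of the corners $z$, we have $z_j=1$ and $u'$ is closer to $z$ than $u$ is. For these corners, the parent of $v$ is $u$ and the parent of $u$ is $u'$. Both parents are visited, so $uv$ is idle. By Lemma~\ref{lem:idle}, at most $4(\Delta-2r)$ steps have type $k$. Altogether,
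\[
J_1\le4r+4(d-1)(\Delta-2r)\le4(d-1)\Delta .
\]
\qed
\end{proof}

\begin{theorem}\label{thm:twothirds}
Every space-filling cycle of $G$ has length at least $2N/3$.
\end{theorem}
\begin{proof}
Since $d\ge2$, each of $F_1$ and $F_2$ contains an edge, so the cycle visits both slices. Thus $J_1>0$, and Lemma~\ref{lem:face} gives $\Delta>0$. Since $G$ is bipartite, $L$ is even, and so is $\Delta$. Therefore $\Delta\ge2$, which means that $3L\ge2N$.
\qed
\end{proof}

\section{The boundary has a price}
\label{sec:second}

Lemma~\ref{lem:face} limits the steps in direction $j$ at a face. We now carry this limit through the whole grid. Let $L_j$ be the total number of steps in direction $j$.

\begin{lemma}\label{lem:flux}
For every direction $j$, we have $L_j\le5\,d\,n_j\,\Delta$.
\end{lemma}
\begin{proof}
Write $n=n_j$, let $A=N/n$ be the size of a slice, and let $i_t=|I\cap F_t|$ for $1\le t\le n$. Fix an ordering $\pi$ that begins with $j$.

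\paragraph*{\textbf{Balance in one slice.}}
Take a corner $z$ with $z_j=1$, and let $T=T(\pi,z)$. Give an end of a step the sign $+1$ if it is in $T$, and $-1$ otherwise. We add up, in two ways, the signs of all the ends that lie in $F_t$.

First we count by vertices. The slice has $A-i_t$ visited vertices, of which $|T\cap F_t|$ are in $T$, and each visit contributes two ends. So the sum differs from
\[
4|T\cap F_t|+2i_t-2A
\]
by at most twice the number of repeated visits in $F_t$.

Now we count by steps. A step between $F_{t-1}$ and $F_t$ contributes $-1$, because its end in $F_t$ has a visited parent. For the same reason, a step between $F_t$ and $F_{t+1}$ has its end in $F_{t+1}$ outside $T$. It therefore contributes $-1$ if it is idle, and $+1$ otherwise. A step inside $F_t$ contributes $-2$ if it is idle, and $0$ otherwise. So the sum equals $J_t-J_{t-1}-2b_t$, where $b_t$ counts the idle steps that lie inside $F_t$ or between $F_t$ and $F_{t+1}$.

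For $t\ge2$ we have $|T\cap F_t|=i_{t-1}$. Define $i_0$ as the average of $|T\cap F_1|$ over the corners with $z_j=1$. Symmetrically, define $i_{n+1}$ as the average of $|T\cap F_n|$ over the corners with $z_j=n$. Lemma~\ref{lem:count}, applied to the grids $F_1$ and $F_n$, gives
\begin{equation}\label{eq:ends}
i_0\ge i_1-1,\qquad i_{n+1}\ge i_n-1 .
\end{equation}
Put $y_t=i_t-A/3$ for $0\le t\le n+1$. We average the two counts over the corners with $z_j=1$, and repeat the mirrored argument for the corners with $z_j=n$. For $1\le t\le n$, this gives
\begin{align}
4y_{t-1}+2y_t&=J_t-J_{t-1}+\alpha_t,\label{eq:left}\\
4y_{t+1}+2y_t&=J_{t-1}-J_t+\beta_t,\label{eq:right}
\end{align}
with error terms $\alpha_t$ and $\beta_t$. Each of $\sum_t|\alpha_t|$ and $\sum_t|\beta_t|$ is at most $2r$ plus twice the average number of idle steps over the corresponding half of the corners. By Lemma~\ref{lem:idle},
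\begin{equation}\label{eq:errors}
\sum_{t=1}^n\bigl(|\alpha_t|+|\beta_t|\bigr)\le4r+4(\Delta-2r)\le4\Delta .
\end{equation}

\paragraph*{\textbf{An almost conserved quantity.}}
For $0\le t\le n$, let
\[
Q_t=J_t+2(y_t+y_{t+1}).
\]
Subtracting \eqref{eq:left} from \eqref{eq:right} gives $Q_t-Q_{t-1}=(\beta_t-\alpha_t)/2$. Hence $Q_t\le Q_0+2\Delta$ for all $t$. To bound $Q_0$, we use \eqref{eq:left} at $t=1$, followed by \eqref{eq:ends}, Lemma~\ref{lem:face} and \eqref{eq:errors}:
\[
\tfrac32Q_0=(4y_0+2y_1)+(y_1-y_0)\le J_1+\alpha_1+1\le4d\Delta+1 .
\]
Since $\Delta\ge2$, we conclude that $Q_t\le(8d+7)\Delta/3$ for all $t$.

\paragraph*{\textbf{Summing over the slices.}}
Let $Y=y_1+\dots+y_n=|I|-N/3$. From $|I|=N-L+r$ we get $Y=r-(\Delta-2)/3$. Using \eqref{eq:ends} again,
\begin{align*}
\sum_{t=1}^n\frac{Q_{t-1}+Q_t}{2}
&=L_j+4Y+(y_0-y_1)+(y_{n+1}-y_n)\\
&\ge L_j+4Y-2\;\ge\;L_j-\tfrac43\Delta .
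\end{align*}
Therefore $L_j\le n(8d+7)\Delta/3+4\Delta/3$. This is at most $5dn\Delta$, because $n\ge2$ and $d\ge2$.
\qed
\end{proof}

If $n_1$ is much larger than the other sides, the lemma says little about direction $1$. But a short cycle cannot take many consecutive steps in one direction, so the other directions must be used as well.

\begin{theorem}\label{thm:lower}
Every space-filling cycle of $G$ has length at least
\[
\frac{2N}{3}+\frac{N}{50\,d\,s}-1 .
\]
\end{theorem}
\begin{proof}
Let $L'=L_2+\dots+L_d$. At least $L-2L'$ visits have both of their steps in direction $1$. At most $2r$ of these are U-turns. We call the others \emph{straight}.

Take any comb $(\pi,z)$ whose ordering begins with coordinate $1$. At a straight visit to $x$, one of the two steps joins $x$ to its parent, and the other joins $x$ to a child. The latter step is idle, since both of its ends have visited parents. Different straight visits give different idle steps. By Lemma~\ref{lem:idle}, there are at most $\Delta-2r$ straight visits.

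Thus $L-2L'\le\Delta$, and Lemma~\ref{lem:flux} gives
\[
\frac{2N}{3}\le L\le\Delta+10\,d\,s\,\Delta\le11\,d\,s\,\Delta .
\]
Hence $\Delta\ge2N/(33ds)$. The claim follows from $L=2N/3+(\Delta-2)/3$.
\qed
\end{proof}

For hypercubes, a direct argument gives a better dependence on $d$.

\begin{proposition}\label{prop:cube}
If $n_1=\dots=n_d=2$, then $\STAR^*(G,E)\ge 2dN/(3d-1)$.
\end{proposition}
\begin{proof}
Choose $j$ with $L_j\ge L/d$, and let $T$ be the image of $I$ under flipping coordinate $j$. The set $T$ is independent and all of it is visited. No step in direction $j$ has an end in $T$. So $2|I|\le L-L_j\le(1-1/d)L$. Combine this with $|I|\ge N-L$.
\qed
\end{proof}

\section{A near-optimal route for grids full of customers}
\label{sec:upper}

Our cycle will visit all vertices outside one residue class of levels modulo $3$. We first handle rectangles, and then cut an arbitrary grid into rectangles.

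\begin{lemma}\label{lem:rectangle}
Let $a,b\ge1$, let $c$ be an integer, and let $W$ be the set of vertices $(x,y)$ of $P_a\square P_b$ with $x+y\not\equiv c\pmod3$. Some cycle of length at most $|W|+2(a+b)-4$ visits all of $W$.
\end{lemma}
\begin{proof}
If $a=b=1$, take the cycle of length $0$. Otherwise $W\neq\emptyset$. Two consecutive levels of $\mathbb Z^2$ form an infinite staircase, along which $x$ never decreases and $y$ never increases. Its intersection with the rectangle is a path. So $W$ splits into non-empty paths $K_1,\dots,K_q$, listed by increasing level. The rectangle has $a+b-1$ levels, which implies $3(q-1)\le a+b-1$.

Consider the two boundary paths from $(1,1)$ to $(a,b)$, one through $(1,b)$ and one through $(a,1)$. Each $K_h$ starts on the first and ends on the second. Along either boundary path, the level increases by one at each step. Hence the corresponding ends of $K_h$ and $K_{h+1}$ are at distance at most $4$.

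Traverse $K_1,\dots,K_q$ alternately forwards and backwards, joining them along the boundary, and return to the start by a shortest path. The length is at most
\[
(|W|-q)+4(q-1)+(a+b-2)\le|W|+2(a+b)-4 .
\]
\qed
\end{proof}

A \emph{chain} of a grid is a path along which the level increases at every step.

\begin{lemma}\label{lem:chains}
The $M$ vertices of a grid with $k\ge1$ sides $m_1,\dots,m_k\ge2$ can be partitioned into at most $4M/\sqrt{m_1^2+\dots+m_k^2}$ chains, in time polynomial in $M$.
\end{lemma}
\begin{proof}
The symmetric chain decomposition of de Bruijn, Tengbergen and Kruyswijk \cite{BTK} partitions the grid into as many chains as there are vertices in a largest level. Their construction adds one factor at a time and takes polynomial time.

Let $Z$ be the level of a uniformly random vertex. It is a sum of independent uniform variables, so its distribution is log-concave, and
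\[
\operatorname{Var}Z=\sum_i\frac{m_i^2-1}{12}\ge\frac1{16}\sum_im_i^2 .
\]
Every integer-valued log-concave variable satisfies $\max_t\Pr[Z=t]\le2/\sqrt{1+4\operatorname{Var}Z}$ \cite{BMM}. This is at most $1/\sqrt{\operatorname{Var}Z}$, and the bound follows.
\qed
\end{proof}

\begin{theorem}\label{thm:upper}
In time polynomial in $N$, we can build a space-filling cycle of $G$ of length at most $2N/3+23N/\sigma$. For the $n\times m$ grid, its length is at most $2nm/3+2(n+m)-4$.
\end{theorem}
\begin{proof}
Let $I$ be the set of vertices whose level is $c$ modulo $3$, where $c$ is chosen so that $|I|\ge N/3$. This set is independent, so it suffices to visit $V-I$.

Write $G=G_1\square G_2$, where $G_1$ has the sides $n_1,n_3,\dots$ and $G_2$ has the sides $n_2,n_4,\dots$. Using Lemma~\ref{lem:chains}, partition the $N_i$ vertices of $G_i$ into $k_i$ chains. Since the sides are sorted, the squares of the sides of each $G_i$ add up to at least $\sigma^2/2$. Thus $k_i/N_i\le4\sqrt2/\sigma$.

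Call the product of a chain of $G_1$ and a chain of $G_2$ a \emph{block}. The $k_1k_2$ blocks partition $V$. Each block is a copy of some $P_a\square P_b$, in which the vertex $(x,y)$ has level $x+y$ plus a constant. Lemma~\ref{lem:rectangle} gives a cycle in each block that visits all of its vertices outside $I$. The total length of these cycles is at most
\[
N-|I|+2(k_2N_1+k_1N_2)-4k_1k_2 .
\]

Every vertex of a block is within distance $1$ of the block's cycle. If an edge of $G$ joins two blocks, one of its ends is outside $I$, and so the two cycles are within distance $2$ of each other. Choose a spanning tree on the blocks. For each of its edges, add two copies of a shortest path between the two cycles. This adds at most $4(k_1k_2-1)$ steps. The resulting multigraph is connected and has even degrees, so it can be traversed by a single cycle. Its length is at most
\[
\frac{2N}{3}+2N\Bigl(\frac{k_1}{N_1}+\frac{k_2}{N_2}\Bigr)-4\;\le\;\frac{2N}{3}+\frac{16\sqrt2\,N}{\sigma}.
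\]
Finally, $16\sqrt2<23$, and for $d=2$ we have $k_1=k_2=1$.
\qed
\end{proof}

This completes the proof of \eqref{eq:main}.

\begin{corollary}\label{cor:law}
Consider a sequence of grids, each of dimension at least two, with $N\to\infty$.
\begin{enumerate}
\item $\STAR^*(G,E)/N$ tends to $2/3$ if and only if $N/n_1\to\infty$.
\item If $d$ is fixed, then $\STAR^*(G,E)=2N/3+\Theta(N/n_2)$.
\end{enumerate}
\end{corollary}
\begin{proof}
A bound on either $\sigma$ or $N/n_1$ leaves finitely many choices for $(n_2,\dots,n_d)$. So if $N/n_1\to\infty$, then $\sigma\to\infty$, and Theorems \ref{thm:twothirds} and \ref{thm:upper} apply. Otherwise $ds$ is bounded along a subsequence, and there Theorem~\ref{thm:lower} keeps the ratio away from $2/3$. For the second claim, note that $n_2\le\sigma\le s\le dn_2$ and $N/n_2\ge\sqrt N$.
\qed
\end{proof}

Now let $X$ be any non-empty set of edges. Write $\overline X=E-X$ and $\opt=\STAR^*(G,X)$.

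\begin{theorem}\label{thm:dense}
We have $\opt\ge2N/3-2|\overline X|$. Consequently, for every $\varepsilon>0$ there is a $\delta>0$, independent of $d$, such that the cycle of Theorem~\ref{thm:upper} has length at most $(1+\varepsilon)\opt$ whenever $\sigma\ge1/\delta$ and $|\overline X|\le\delta N$.
\end{theorem}
\begin{proof}
Start with an optimal cycle for $X$. If some edge is uncovered, consider its component in the subgraph induced by the unvisited vertices. Some vertex $v$ of this component has a visited neighbor, and $v$ is an end of an uncovered edge. A detour of two steps visits $v$. After at most $|\overline X|$ detours the cycle is space-filling, so the first claim follows from Theorem~\ref{thm:twothirds}. For $\delta<1/3$, the ratio in the second claim is at most $(2/3+23\delta)/(2/3-2\delta)$, which tends to $1$ as $\delta\to0$.
\qed
\end{proof}

For fixed $d$, the condition $|\overline X|=o(N)$ is the same as the density condition $|\overline X|=o(|E|)$ of \cite{DT}. For growing $d$, the latter is too weak. In the $d$-dimensional hypercube, let $\overline X$ consist of the edges in the first $t=\lceil\sqrt d\,\rceil$ directions, so that $|\overline X|=o(|E|)$. Follow a hamiltonian cycle in the last $d-t$ coordinates. At every second vertex, insert a hamiltonian cycle in the first $t$ coordinates. This covers $X$ in $N/2+N/2^t$ steps. On this instance, every space-filling cycle is at least $4/3-o(1)$ times longer than the optimum.

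\section{One-way streets cancel the saving}
\label{sec:oneway}

A staircase crosses consecutive streets in the same sense, which many cities forbid. Let $n$ and $m$ be even, and orient $P_n\square P_m$ as follows. Odd rows run east (increasing $x$) and even rows run west. Even columns run north (increasing $y$) and odd columns run south. In this city, a truck that must serve every block gains nothing by skipping corners.

\begin{proposition}
In this orientation, the shortest directed space-filling cycle has length exactly $nm$.
\end{proposition}
\begin{proof}
Partition rows $2,\dots,m-1$ into the squares $\{2i-1,2i\}\times\{2j,2j+1\}$. In such a square, all arcs that leave $(2i,2j)$ or $(2i-1,2j+1)$ go to the other diagonal, and they are the only arcs that enter it. So the two diagonals receive the same number of visits. Covering the four edges of the square requires visiting both vertices of some diagonal. Hence the square receives at least four visits.

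Partition rows $1$ and $m$ into the pairs with $x\in\{2i-1,2i\}$. The arc inside a pair is the only arc that leaves its tail, and the only arc that enters its head. So both vertices are visited. In total there are at least $nm$ visits.

For the converse we recall the classical construction of a hamiltonian cycle in this lattice (see \cite{Kas}). The squares $\{2i-1,2i\}\times\{2j-1,2j\}$ are directed $4$-cycles that partition the vertices. Two neighboring ones can be merged by replacing their facing sides with the two arcs between them. Merging along a spanning tree gives a directed hamiltonian cycle.
\qed
\end{proof}

\section{Open questions}
\label{sec:open}

For the $d$-dimensional hypercube, Proposition~\ref{prop:cube} and Theorem~\ref{thm:upper} place $\STAR^*(G,E)-2N/3$ between $\Omega(N/d)$ and $O(N/\sqrt d)$. Which order is right? More generally, is the upper bound in \eqref{eq:main} tight up to an absolute constant for all grids?

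For the $n\times n$ grid, the optimum is $2n^2/3+\Theta(n)$. Does the linear term have a limiting coefficient, and is there an exact formula for large $n$?

Finally, one can ask for the optimal density under other traffic rules, such as one-way rows with two-way columns, or a random direction for each street.

\end{document}
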